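# The Logarithmic Barrier Method for Distributed Optimal Control with State Constraints: Convergence in Function Space and Exponential Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic optimal control with a unilateral state constraint, Neumann boundary conditions, and an unconstrained control acting on the whole domain. We show that every convex, nonincreasing $C^1$ barrier function keeps the state strictly away from the bound. This holds for elliptic equations in any dimension, and for parabolic equations in dimension $d\le3$ if the initial state is positive and regular and the barrier also acts at the final time. As a consequence, logarithmic path-following, started near the central path, converges in function space. For elliptic problems in the plane it reaches accuracy $\varepsilon$ in $\exp(C/\varepsilon)$ Newton steps. On an example with smooth data, every method that stays in a fixed multiplicative neighbourhood of the logarithmic central path needs $\exp(c/\varepsilon)$ steps. For a rational barrier of any order $q>1$, polynomially many steps suffice.

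**AMS MSC:** 90C51, 49M15, 49M41

**Keywords:** interior point methods in function space, state constraints, maximum principle, complexity

## 1 Introduction

The logarithmic barrier is the standard tool of interior point methods, but its status for PDE constrained problems with state constraints has remained unclear. The integral $-\int\ln y$ can be finite although $y$ touches zero. At a touch point the optimality system may acquire an additional measure, and Newton's method loses its meaning. In this paper we decide, for the standard model problem, whether the logarithmic method works in function space and what it costs.

Schiela [15] avoided the difficulty by adding a rational term with derivative of size $y^{-q}$. Hölder regularity of the state and an $L_1$-bound for this term exclude touch points if $q>1$ in two dimensions and $q>3$ in three. This led to a convergence proof without a bound on the number of steps. The approach was developed in [8, 16, 17]. The recent work [2, Remark 3.3] also ties strict feasibility to a sufficiently high order, and its curvature estimates assume a lower bound for the distance to the constraint. Complexity estimates for a different, infeasible method are given in [9]. Logarithmic barriers for ordinary differential equations are treated in [11], and the mesh dependence of active set methods in [14].

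We show that no condition on the order is necessary. For distributed elliptic control without control bounds, every barrier function $l$ satisfies the *pointwise* estimate
$$\mu\,l(y(\mu))\le C$$
along its central path. This holds in any dimension and for bounded measurable coefficients. With a barrier term at the final time it also holds for parabolic equations with $d\le3$. Both cases include problems in which $L_2$-controls do not produce continuous states. To our knowledge, this gives the first proof that the pure logarithmic central path is strictly feasible for $d\ge2$ and can be followed by Newton's method in function space.

The distance to the bound can, however, be exponentially small, and the point of near contact can move. For planar elliptic problems we prove that the worst-case cost of following the logarithmic path is $\exp(\Theta(1/\varepsilon))$. Rational barriers are therefore not needed for convergence, but they reduce the cost from exponential to polynomial.

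Several ingredients come from earlier work. The sign of the Laplacian at a minimum was used for the biharmonic obstacle problem in [3, 6], and related regularity results for optimal controls are found in [4, 5]. These results concern the limit problem. We combine this sign with a comparison between the barrier term and the control, based on Kato's inequality. Pointwise comparisons of this type are familiar for Lane–Emden systems [18]. Lower bounds that count the edges of polygons near a central path appear in linear programming [1].

Section 2 fixes the setting. Section 3 proves the pointwise estimate, and Section 4 determines the distance to the bound for the logarithm. Section 5 contains the convergence theorem and the lower complexity bound.

## 2 Basic Existence and Regularity Results

We study the problem
$$\min_{u\in L_2(Q)}J(u):=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\qquad\text{s.t.}\quad y=y^0+Su,\quad y\ge0, \tag{1}$$
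where $\alpha>0$ and $\|\cdot\|$ is the norm of $L_2(Q)$.

**Assumption 2.1.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $Ly=-\operatorname{div}(a\nabla y)+a_0y$ with homogeneous Neumann conditions. The matrix $a$ is bounded, measurable, symmetric and uniformly positive definite. The coefficient $a_0\ge0$ is bounded, measurable and not zero almost everywhere. We write $\bar a=\|a_0\|_\infty$ and consider two cases.

**(E)** The dimension is arbitrary, $Q=\Omega$, and the state equation is $Ly=u$. Thus $S=L^{-1}$ and $y^0=0$. We assume $y_d\in L_p(Q)$ with $2\le p<\infty$ and $p>d/2$. The measure $\nu$ is Lebesgue measure.

**(P)** Here $d\le3$ and $Q=\Omega\times(0,T)$. The state equation is $y_t+Ly=u$, $y(0)=y^I$, where $y^I\in H^1(\Omega)$, $Ly^I\in L_\infty(\Omega)$ and $\inf y^I>0$. We scale the problem so that $y^I\ge2$. The operator $S$ solves the equation with zero initial value, and $y^0=y^I-SLy^I$. We assume $y_d\in L_p(Q)$ with $p=3$. The measure $\nu$ is the sum of the Lebesgue measures on $Q$ and on $\Omega\times\{T\}$.

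Let $\chi$ be the indicator function of $Q$. We regard $S$ as a map $L_2(Q)\to L_2(\nu)$. In case (P) its adjoint is
$$(S^*f)(t)=\int_t^Te^{-(s-t)L}f(s)\,ds+e^{-(T-t)L}f(T).$$

We use the following standard facts [10, 12, 13].

- $S$ and $S^*$ preserve positivity, and weak subsolutions obey the comparison principle.
- $S^*:L_r(\nu)\to L_r(Q)$ is bounded for $2\le r\le\infty$.
- $S$ and $S^*\chi$ are bounded from $L_p(Q)$ to $C(\overline Q)$.
- In case (P), $S:L_2(Q)\to L_3(Q)$ is bounded, and $y_t,Ly\in L_2(Q)$.
- The operators $e^{-tL}$ are positive contractions on $L_\infty$, and are bounded from $L_1$ to $L_\infty$ for $t>0$.

In particular, $K:=\alpha^{-1}SS^*$ is bounded from $L_p(\nu)$ to $C(\overline Q)$.

Put $\breve y=2$ in case (E) and $\breve y=y^I$ in case (P). This feasible state belongs to the bounded control $\breve u=L\breve y$. Hence (1) has a unique solution $(u_*,y_*)$.

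**Definition 2.2.** A *barrier function* is a convex, nonincreasing $\varphi\in C^1(0,\infty)$ with $\varphi(s)\to\infty$ as $s\to0$, extended by $+\infty$ to $s\le0$. It is *normalized* if $\varphi(1)=0$ and $\varphi'(1)\ge-1$.

Any barrier function becomes normalized after adding a constant and multiplying by a small parameter. The barrier problem is
$$\min_u\;J(u)+\int\varphi(y)\,d\nu. \tag{2}$$
Usually $\varphi=\mu l$ with $l$ normalized and $0<\mu\le1$, and then we denote the solution by $(u(\mu),y(\mu))$. The barrier *of order* $q\ge1$ is given by $l'(s)=-s^{-q}$, so $q=1$ is the logarithm.

In this section and the next, constants depend only on $\Omega,T,L,\alpha,p,y^I$ and a bound for $\|y_d\|_{L_p}$. They do not depend on the barrier.

**Lemma 2.3.** Let $W\in L_\infty(\nu)$ with $0\le W\le\Lambda$ and $\Lambda\ge1$. Then $I+KW$ is injective on $L_2(\nu)$ and bijective on $C(\overline Q)$. If $z=K(r-Wz)$ with $r\in L_\infty(\nu)$, then
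$$\|S^*(r-Wz)\|\le C\|r\|_\infty,\qquad\|z\|_\infty\le C\Lambda^{p/2}\|r\|_\infty .$$

*Proof.* Let $z\in L_2(\nu)$ be a solution and put $f=r-Wz$. Then
$$\alpha^{-1}\|S^*f\|^2=\int fz\,d\nu\le\int rz\,d\nu\le C\|r\|_\infty\|S^*f\|.$$
This gives the first estimate, the bound $\|z\|_{L_2(\nu)}\le C\|r\|_\infty$, and injectivity. If $z$ is continuous, then
$$\|z\|_\infty\le C\|r\|_\infty+C\Lambda\|z\|_\infty^{1-2/p}\|z\|_{L_2(\nu)}^{2/p},$$
and Young's inequality gives the second estimate.

If $z+\tau KWz=b$ in $C(\overline Q)$ with $\tau\in[0,1]$, we apply this estimate to $z-b$ with $r=-\tau Wb$. We obtain $\|z\|_\infty\le C_\Lambda\|b\|_\infty$ uniformly in $\tau$. The method of continuity yields bijectivity. □

Since we do not yet know that (2) is differentiable at its solution, we truncate. Let $\varphi$ be normalized and $0<\delta<1$. Define $\varphi_\delta$ by replacing $\varphi$ on $(-\infty,\delta]$ with its tangent at $\delta$. Then $\varphi_\delta\le\varphi$, and $\varphi_\delta$ is convex, Lipschitz continuous and $C^1$.

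Problem (2) with $\varphi_\delta$ in place of $\varphi$ has a unique solution $(u,y)$, characterized by
$$u=v+g,\qquad v=\alpha^{-1}S^*m,\qquad g=\alpha^{-1}S^*\chi(y_d-y),\qquad m=-\varphi_\delta'(y). \tag{3}$$
Here $m$ and $v$ are bounded and nonnegative. Since $(I+K\chi)y=y^0+K(\chi y_d+m)$ is continuous, Lemma 2.3 shows that $y\in C(\overline Q)$.

Write $B=\varphi_\delta(y)$. By convexity and normalization,
$$m\le1\ \text{ where }y\ge1,\qquad -|y|\le B\le m(1-y). \tag{4}$$

The next lemma is the usual consequence of the Slater condition, cf. [15, Proposition 3.2].

**Lemma 2.4.** $\|u\|+\|y\|_{L_2(\nu)}+\|m\|_{L_1(\nu)}\le C$.

*Proof.* Test (3) with $u-\breve u$. Since $\breve y\ge2$ and $m(y-1)\le|y|$,
$$\alpha(u,u-\breve u)+(y-y_d,y-\breve y)=\int m(y-\breve y)\,d\nu\le\int|y|\,d\nu-\int m\,d\nu .$$
The left side is at least $\frac\alpha2\|u\|^2-C$, and $\|y\|_{L_2(\nu)}\le C(1+\|u\|)$. The claim follows. □

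## 3 Pointwise Bounds for Barrier Terms

We continue with the solution of (3). The following two observations will show that $v$ dominates $B$, and that $v$ cannot be large at all points where the state is nearly minimal.

**Lemma 3.1.**

(i) In the weak sense, and in case (P) for almost every time,
$$LB\le m(\bar a-Ly). \tag{5}$$

(ii) If $B\le Mv$ almost everywhere for some $M>0$, then $\max B\le M(\bar a+\|g\|_\infty)$.

*Proof.* (i) Let $\Phi$ be smooth and convex with bounded first and second derivatives, and let $0\le\zeta\in H^1\cap L_\infty$. Testing $Ly$ with $\Phi'(y)\zeta$ and dropping the term $\int\Phi''(y)\zeta\,a\nabla y\cdot\nabla y\ge0$ gives
$$\langle L\Phi(y),\zeta\rangle\le\int_\Omega\Big(\Phi'(y)Ly+a_0\big(\Phi(y)-y\Phi'(y)\big)\Big)\zeta\,dx .$$
By mollification this holds for $\Phi=\varphi_\delta$. Now use $B+my\le m$ from (4).

(ii) If $\min y\ge1$, then $B\le0$. Otherwise let $\min y<s\le1$, and test the state equation with $\zeta=(s-y)_+\not\equiv0$. We find
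$$\int_Q(u-a_0y)\zeta\le-\int_Qa\nabla\zeta\cdot\nabla\zeta\le0 .$$
In case (P) we have used $\zeta(0)=0$, which gives $\int_Qy_t\zeta=-\frac12\int_\Omega\zeta(T)^2$.

Hence $u\le a_0y\le\bar a$ on a subset of $\{y<s\}$ of positive measure. On this subset,
$$\varphi_\delta(s)\le B\le M(u-g)\le M(\bar a+\|g\|_\infty).$$
Let $s\downarrow\min y$. □

**Proposition 3.2.** In case (E), $\max B+\|v\|_\infty+\|u\|_\infty+\|y\|_\infty\le C$.

*Proof.* Let $C_S$ be the norm of $S$ on $L_\infty$, and put
$$\gamma=1+\bar a+2C_S/\alpha+\|g\|_\infty .$$
Since $Ly=v+g$ and $\alpha Lv=m$, inequality (5) gives
$$LB\le m(\gamma-v)\le\alpha\gamma\,Lv .$$
By comparison $B\le\alpha\gamma v$, and Lemma 3.1(ii) yields
$$B\le\alpha\gamma^2. \tag{6}$$

It remains to bound $\gamma$ and $v$. The function $P=v+B/(\alpha\gamma)$ satisfies
$$LP\le\frac{m(2\gamma-v)}{\alpha\gamma}.$$
By (6) we have $v>2\gamma$ wherever $P>3\gamma$. Testing with $(P-3\gamma)_+$ therefore shows that $P\le3\gamma$. With (4) it follows that
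$$0\le v\le3\gamma+\frac{\|y\|_\infty}{\alpha\gamma}.$$
Thus $\|y\|_\infty\le C_S\|u\|_\infty\le4C_S\gamma+\frac12\|y\|_\infty$, so that $\|y\|_\infty\le C\gamma$. Lemma 2.4 and interpolation now give
$$\gamma\le C+C\|y\|_{L_p}\le C+C\gamma^{1-2/p}.$$
Hence $\gamma\le C$, which proves all the assertions. □

In the parabolic case $y$ evolves forwards and $v$ backwards in time. To compare $B$ with $v$ we need a lower bound for the *backward* operator applied to the state. It is available because the forward and backward operators commute.

**Proposition 3.3.** In case (P), $\max B\le C$.

*Proof.* Lemma 2.4 gives $\|y\|_{L_3(Q)}\le C$. Hence $\|g\|_\infty\le C$ and $u\ge-C$. Consequently,
$$y=y^I+S(u-Ly^I)\ge2-Ct .$$
So there is a constant $t_0\in(0,T)$ such that $y\ge1$, and thus $m\le1$, for $t\le t_0$. Splitting the formula for $S^*m$ at $t_0$, we obtain
$$\alpha v(0)\le t_0+\|e^{-t_0L}\|_{L_1\to L_\infty}\|m\|_{L_1(\nu)}\le C .$$
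Therefore $u(0)\le C$.

Put $w=-y_t+Ly=2Ly-u$ and $f=\alpha^{-1}(m+y_d-y)$. Expand all functions in eigenfunctions of $L$. The coefficients belonging to an eigenvalue $\lambda$ satisfy $y_j'+\lambda y_j=u_j$ and $-u_j'+\lambda u_j=f_j$. It follows that $w_j'+\lambda w_j=f_j$, and so
$$w=e^{-tL}\big(2Ly^I-u(0)\big)+Sf\ge-C .$$
Here we have used $m\ge0$ and the $L_3$-bound for $y_d-y$.

Since $B_t=-my_t$, inequalities (5) and (4) give
$$-B_t+LB\le m(\bar a-w)\le Cm,\qquad B(T)\le(1-y(T))\,m(T)\le Cm(T).$$
By comparison, $B\le CS^*m=C\alpha v$. Apply Lemma 3.1(ii). □

**Theorem 3.4 (Strict Feasibility).** Under Assumption 2.1 there is a constant $C_0$ with the following property. For every normalized barrier function $\varphi$, problem (2) has a unique solution. Its state is continuous and strictly positive on $\overline Q$, and
$$\max_{\overline Q}\varphi(y)\le C_0 .$$
The optimality system (3) holds with $m=-\varphi'(y)\in C(\overline Q)$. The bounds of Lemma 2.4 and, in case (E), Proposition 3.2 remain valid.

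*Proof.* By Propositions 3.2 and 3.3 the truncated solutions satisfy $\varphi_\delta(y)\le C_0$, independently of $\varphi$ and $\delta$. Choose $\delta$ with $\varphi(\delta)>C_0$. Then $y>\delta$, so $\varphi_\delta$ and $\varphi$ agree near the range of $y$. Since $\varphi_\delta\le\varphi$, the truncated solution minimizes (2). Uniqueness follows from strict convexity. □

For $\varphi=\mu l$ we obtain $y(\mu)\ge\psi(\mu):=l^{-1}(C_0/\mu)$. In particular,
$$\psi(\mu)=e^{-C_0/\mu}\quad(q=1),\qquad\psi(\mu)=\Big(1+\frac{(q-1)C_0}{\mu}\Big)^{-1/(q-1)}\quad(q>1). \tag{7}$$

**Corollary 3.5.** For every normalized barrier function $l$,
$$\|u(\mu)-u_*\|+\|y(\mu)-y_*\|\to0\qquad(\mu\to0).$$
For the barrier of order $q\ge1$ this error is at most $C\mu^{1/(2q)}$.

*Proof.* Optimality of $u_*$ and (3) imply
$$\alpha\|u(\mu)-u_*\|^2+\|y(\mu)-y_*\|^2\le\int m\,(y(\mu)-y_*)\,d\nu\le\int m\,y(\mu)\,d\nu .$$
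Split the last integral at a level $y(\mu)=s$. By Lemma 2.4 it is at most $C(s+\mu|l'(s)|)$ for every $s>0$, which proves convergence. For order $q$ it is at most $C(s+\mu s^{1-q})$, and we take $s=\mu^{1/q}$. □

## 4 The Logarithmic Barrier and the Distance to the Bound

Throughout this section we consider case (E) with $l=-\ln$. In the plane, (7) can be improved.

**Proposition 4.1.** If $d=2$, then $y(\mu)\ge\exp(-C/\sqrt\mu)$ for $0<\mu\le1$.

*Proof.* Let $y=y(\mu)$ attain its minimum $h$ at $\xi\in\overline\Omega$. We may assume that $h$ is small.

By Proposition 3.2, $-\operatorname{div}(a\nabla y)=u-a_0y$ is uniformly bounded. For nonnegative solutions with bounded right-hand side, Harnack's inequality states that $\sup_{B_r}y\le C(\inf_{B_r}y+r^2)$, see [7, Theorems 8.17 and 8.18]. It holds up to the boundary by Lipschitz flattening and even reflection. Hence $y(x)\le C(h+|x-\xi|^2)$.

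With $r=h^{1/4}$, the interior cone condition gives
$$\int_{\Omega\cap B_r(\xi)}m\ge c\mu\int_0^r\frac{t\,dt}{h+t^2}\ge c\mu\ln(1/h).$$

Let $\zeta$ be the logarithmic cut-off function that equals $1$ on $B_r(\xi)$ and vanishes outside $B_{\sqrt r}(\xi)$. Test $\alpha Lv=m$ with $\zeta^2/(1+v)$. Young's inequality gives
$$\int_\Omega\frac{m\zeta^2}{1+v}\le\alpha\langle L\zeta,\zeta\rangle\le\frac{C}{\ln(1/h)} .$$
Since $v\le C$, the two estimates yield $\mu\ln^2(1/h)\le C$. □

For the examples, let $\Omega$ be the unit ball with $d\in\{2,3\}$, let $L=1-\Delta$, and put $A=\alpha L^2+1$. The central path solves $Ay=y_d+\mu/y$. On $V=\{y\in H^2(\Omega):\partial_ny=0\}$, the norm given by $\|y\|_A^2=\alpha\|Ly\|^2+\|y\|^2$ is equivalent to the $H^2$-norm.

The kernel $G(x,z)$ of $G=A^{-1}$ is the reproducing kernel of $V$. It is continuous on $\overline\Omega\times\overline\Omega$ and positive on the diagonal. For $|x|\le\frac12$,
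$$|\nabla_x^2G(x,z)|\le C\ln\frac4{|x-z|}\quad(d=2),\qquad|\nabla_x^2G(x,z)|\le\frac C{|x-z|}\quad(d=3). \tag{8}$$
For $d=2$, moreover, $\nabla_xG$ is continuous on $\overline{B}_{1/2}\times\overline\Omega$.

Indeed, the tempered fundamental solution $\Gamma$ of $A$ has Fourier transform $\alpha^{-1}(1+|k|^2)^{-2}+O(|k|^{-8})$. It is therefore a multiple of the Bessel kernel of order four plus a $C^2$-function, and it has the stated properties. The continuous difference $G(x,z)-\Gamma(x-z)$ solves the homogeneous equation in $x$, so interior estimates apply to it.

**Proposition 4.2.** For $d=3$ the bound (7) is sharp. There are $c>0$ and a family of data $y_d$, bounded in every $C^k$-norm, such that for each small $\mu$ some member satisfies $\min y(\mu)<e^{-c/\mu}$.

*Proof.* Let $D=\overline B_{1/4}$. Choose a smooth $\bar y$ that equals $\frac12|x|^2$ on $D$, is at least $b>0$ outside $D$, and is constant near $\partial\Omega$. For $\tau\in[-b/4,1]$ let $y^\tau$ be the barrier solution with $y_d=A(\bar y+\tau)$. Then
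$$y^\tau=\bar y+\tau+Gm^\tau,\qquad m^\tau=\mu/y^\tau .$$

Suppose that $y^\tau\ge h:=e^{-c/\mu}$ for all $\tau$. By monotonicity of the optimality system, $y^\tau$ depends continuously on $\tau$ in $V$. Hence $m^\tau$ does so in $C(\overline\Omega)$, and $y^\tau$ in $C^2(\overline\Omega)$. Consider the closed set $\mathcal T$ of those $\tau$ for which
$$\nabla^2y^\tau\ge\tfrac12I\ \text{ on }D,\qquad y^\tau\ge b/2\ \text{ outside }D .$$

For $\tau=1$ we have $\|Gm^1\|_A^2\le\int m^1y^1=C\mu$. For small $\mu$ this gives $y^1\ge\frac12$, then $m^1\le2\mu$ and $\|Gm^1\|_{C^2}\le C\mu$. Thus $1\in\mathcal T$.

Let $\tau\in\mathcal T$, and let $\xi$ minimize $y^\tau$ on $D$. Strong convexity on $D$ and the bound outside $D$ give $m^\tau(z)\le C\mu/(h+|z-\xi|^2)$ on $\Omega$. By (8) and the rearrangement inequality,
$$\|Gm^\tau\|_\infty\le C\mu,\qquad\max_D|\nabla^2Gm^\tau|\le C\mu\big(1+\ln(1/h)\big)=C(\mu+c).$$
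For small $c$ and $\mu$, both conditions defining $\mathcal T$ hold with a margin. Hence $\mathcal T$ is also relatively open, and $\mathcal T=[-b/4,1]$. But then $y^{-b/4}(0)\le-b/4+C\mu<0$, a contradiction. □

We now construct a planar example. The idea is that the barrier force in a distant region pushes the state at the origin both downwards and sideways.

Let $d=2$. Choose a smooth $w_0$ that equals $|x|^4$ near $0$, is positive elsewhere, and is constant near $\partial\Omega$. Since $L^2w_0(0)=64$, we can fix $\alpha$ so small that $Aw_0>0$ on $\overline\Omega$. From
$$0=w_0(0)=\int G(0,z)\,Aw_0(z)\,dz$$
and $G(0,0)>0$ we see that $G(0,\cdot)$ is negative on a nonempty open set.

The continuous function $G_1(z)=\partial_{x_1}G(0,z)$ satisfies $\int G_1A\zeta=\partial_1\zeta(0)$ for all test functions $\zeta$. Thus it is not identically zero, and it solves $AG_1=0$ in $\Omega\setminus\{0\}$. It is therefore real analytic there and vanishes on no open set. By symmetry $G_1$ is odd in $z_1$, while $G(0,\cdot)$ is even. In particular, $G_1(0)=0$.

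We can thus choose $\kappa>0$ and an open disc $E'$ with closure in $\Omega\setminus\{0\}$ such that
$$G(0,z)\le-\kappa,\qquad G_1(z)\ge\kappa\qquad(z\in E'). \tag{9}$$
Let $E\subset E'$ be a closed disc. Let $D\subset B_{1/2}$ be a closed disc centred at $0$ and disjoint from $\overline{E'}$. Choose a smooth $\bar y\ge0$ with zero set $E\cup\{0\}$ that equals $\frac12|x|^2$ on $D$ and is constant near $\partial\Omega$. We consider the data
$$y_d=A\bar y+\eta,\qquad\|\eta\|\le\varepsilon\le1. \tag{10}$$
The choice $\eta=0$ gives one fixed smooth problem. We allow perturbations to show that the effect does not require the optimal multiplier to vanish.

**Definition 4.3.** Let $0<\theta\le1$. A positive function $\hat y\in V$ is *$\theta$-central* for $\mu>0$ if
$$\hat y=G(y_d+m)\qquad\text{with}\qquad\theta\mu\le m\hat y\le\mu/\theta .$$
The set $N_\theta(\mu)$ consists of all $y\in C(\overline\Omega)$ with $\theta\hat y\le y\le\hat y/\theta$ for some such $\hat y$. We put $N_\theta=\bigcup_{\mu>0}N_\theta(\mu)$.

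Constants may now depend on $\theta$. We measure progress by the linear functional $s(y)=\int_Ey$, and write $m(F)=\int_Fm$.

**Lemma 4.4.** There are $M,s_0,c,C>0$ with the following property. For data (10) and every $y\in N_\theta$ with $M\varepsilon\le s:=s(y)\le s_0$, there is a point $\xi=\xi(y)\in D$ such that, with $\rho=e^{-c/s}$,
$$cs\le|\xi|\le Cs,\qquad y(\xi)\le\rho^2,\qquad|x-\xi|^2\le\rho^2+Cy(x)\quad(x\in D). \tag{11}$$

*Proof.* Let $\hat y,m,\mu$ belong to $y$, and put $w=\hat y-\bar y=Gm+G\eta$. Elliptic regularity gives $\|G\eta\|_{C^2}\le C\varepsilon$.

*Step 1: Global estimates.* Let $\beta=\sqrt\mu+\varepsilon$. Testing $Aw=m+\eta$ with $w$ gives
$$\|w\|_A^2+\int m\bar y=\int m\hat y+\int\eta w\le C\mu+\varepsilon\|w\|_A .$$
Testing also with the constant $1$, we find
$$\|w\|_\infty+m(\Omega)\le C\beta,\qquad\int m\bar y\le C\beta^2 .$$
On $E$ we have $\hat y=w\le C\beta$. Moreover $\int_E1/\hat y\le C\beta/\mu$. With the Cauchy–Schwarz inequality it follows that
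$$c\mu/\beta\le s(y)\le C\beta,\qquad m(E)\ge c\mu/\beta. \tag{12}$$
These bounds hold for all $y\in N_\theta(\mu)$.

If $s\ge M\varepsilon$ with $M$ large, then (12) forces $\varepsilon\le\sqrt\mu$ and $c\sqrt\mu\le s\le C\sqrt\mu$. With constants independent of $M$, we thus have
$$\|w\|_\infty+m(\Omega)\le Cs,\qquad m(E)\ge cs,\qquad\int m\bar y\le Cs^2 .$$
In particular, the mass of $m$ outside $E'\cup B_r$ is at most $C_rs^2$ for each fixed $r>0$.

*Step 2: Mass near the origin.* By (9),
$$0<\hat y(0)=w(0)\le C\,m(D)-\kappa\,m(E)+Cs^2+Cs/M .$$
For large $M$ and small $s_0$ this gives
$$m(D)\ge cs. \tag{13}$$

*Step 3: Position of the minimum.* Let $\xi$ minimize $\hat y$ on $D$. For small $s$ it is an interior point, so $\xi=-\nabla w(\xi)$ and $|\xi|\le Cs$. Integrating (8) along a segment gives
$$|\nabla w(x)-\nabla w(x')|\le Cs\,|x-x'|\ln\frac4{|x-x'|}\qquad(x,x'\in D). \tag{14}$$
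By (9),
$$\partial_1w(0)\ge\kappa\,m(E)-Cs\sup_{B_r}|G_1|-C_rs^2-Cs/M .$$
Since $G_1(0)=0$, we can choose first $r$, and then $M$ and $s_0$, so that $\partial_1w(0)\ge cs$. By (14), $|\nabla w(\xi)-\nabla w(0)|=o(s)$. Hence $|\xi|\ge cs$, with a smaller $c$.

*Step 4: Height of the minimum.* Put $h=\hat y(\xi)$ and $r=|x-\xi|$. Since $\nabla\hat y(\xi)=0$, estimate (14) gives, for $x\in D$ and a suitable $c_1>0$,
$$\hat y(x)\ge h+\tfrac12r^2-Csr^2\ln(4/r)\ge h+\tfrac14r^2\qquad\text{if }r\ge\rho_1:=e^{-c_1/s}. \tag{15}$$
If $h\ge\rho_1^2$, it follows that $\hat y\ge(h+r^2)/4$ on all of $D$. Then (13) and $m\le Cs^2/\hat y$ imply
$$cs\le Cs^2\int_D\frac{dx}{h+r^2}\le Cs^2\ln(1+1/h).$$
Thus $h\le e^{-c_2/s}$ for some $c_2>0$. Such a bound also holds if $h<\rho_1^2$. Together with (15) and $\theta\hat y\le y\le\hat y/\theta$, this proves (11) after decreasing $c$ and $s_0$. □

For $\varepsilon=0$ and $\theta=1$ the lemma gives $\min y(\mu)\le\exp(-c/\sqrt\mu)$ for all small $\mu$. So Proposition 4.1 is sharp for a single problem with smooth data.

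## 5 Convergence and Complexity of Path-Following

We return to Assumption 2.1. Let $l\in C^3(0,\infty)$ be a normalized barrier function with $l''$ and $l'''$ bounded on $[1,\infty)$. The following is the primal Newton scheme of [15], applied to $l$. Each step solves one linear system of state and adjoint equation.

**Algorithm 5.1.** Set $\mu_0=1$ and select a positive $y_0\in C(\overline Q)$. For $k=0,1,\dots$ solve
$$\begin{aligned}y_{k+1}&=y^0+Su_{k+1},\\ \alpha u_{k+1}&=S^*\big(\chi(y_d-y_{k+1})-\mu_kl'(y_k)-\mu_kl''(y_k)(y_{k+1}-y_k)\big),\end{aligned}$$
and select $0<\mu_{k+1}<\mu_k$.

By Lemma 2.3 a step is well defined whenever $y_k$ is continuous and positive. Let $\psi(\mu)$ be the nondecreasing lower bound for $y(\mu)$ from Theorem 3.4, or from Proposition 4.1 where it applies. Define
$$\Lambda(\mu)=\frac1\mu+\frac1{\psi(\mu)}+\sup_{s\ge\psi(\mu)/2}\big(|l'(s)|+|l''(s)|+|l'''(s)|\big).$$

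**Proposition 5.2.** There is $C_1\ge1$ such that $\omega(\mu)=C_1\Lambda(\mu)^{1+p/2}$ has the following properties.

(i) If $e_k:=\|y_k-y(\mu_k)\|_\infty\le\psi(\mu_k)/2$, then
$$\|y_{k+1}-y(\mu_k)\|_\infty+\|u_{k+1}-u(\mu_k)\|\le\omega(\mu_k)\,e_k^2 .$$

(ii) If $0<\mu'\le\mu\le1$, then $\|y(\mu')-y(\mu)\|_\infty\le\omega(\mu')(\mu-\mu')$.

*Proof.* (i) Put $\mu=\mu_k$ and $z=y_{k+1}-y(\mu)$. Subtracting the optimality system gives $\alpha(u_{k+1}-u(\mu))=S^*(r-Wz)$, where
$$W=\chi+\mu l''(y_k),\qquad r=\mu\big(l'(y(\mu))-l'(y_k)-l''(y_k)(y(\mu)-y_k)\big).$$
We have $0\le W\le\Lambda(\mu)$ and $\|r\|_\infty\le\Lambda(\mu)e_k^2$. Apply Lemma 2.3.

(ii) The difference $z=y(\mu')-y(\mu)$ solves $z=K(r-Wz)$ with
$$W=\chi+\mu'\int_0^1l''(y(\mu)+\tau z)\,d\tau,\qquad r=(\mu-\mu')\,l'(y(\mu)).$$
Apply Lemma 2.3 with $\Lambda=\Lambda(\mu')$. □

**Theorem 5.3 (Convergence).** Let Assumption 2.1 hold, let $l$ be as above, and let $y_0$ be sufficiently close to $y(1)$ in $C(\overline Q)$. There is a sequence $\mu_k\to0$ for which Algorithm 5.1 has strictly feasible iterates and
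$$\|u_k-u_*\|+\|y_k-y_*\|\to0 .$$
For $0<\varepsilon\le\frac12$, this error is at most $\varepsilon$ after the following numbers of steps:

- $\exp(C/\varepsilon^2)$ for the logarithmic barrier;
- $\exp(C/\varepsilon)$ for the logarithmic barrier in case (E) with $d=2$;
- $C\varepsilon^{-n}$ for the barrier of any order $q>1$, where $n$ depends only on $p$ and $q$, and $C$ may depend on $q$.

*Proof.* Put $\omega_j=\omega(2^{-j})$, which is a nondecreasing sequence, and assume $e_0\le1/(2\omega_1)$. In phase $j\ge1$ we reduce $\mu$ from $2^{1-j}$ to $2^{-j}$ in $n_j=\lceil8\omega_{j+1}^2\rceil$ equal steps.

Suppose that $e_k\le1/(2\omega_j)$ at a step of phase $j$. Then $e_k\le\psi(\mu_k)/2$, and Proposition 5.2 gives
$$e_{k+1}\le\omega_je_k^2+\frac{\omega_j}{n_j}\le\frac{e_k}2+\frac1{8\omega_{j+1}} .$$
So the bound persists throughout the phase. At its end the error is at most
$$2^{-n_j}+\frac1{4\omega_{j+1}}\le\frac1{2\omega_{j+1}},$$
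as required for the next phase. By induction all iterates are strictly feasible, and
$$\|y_{k+1}-y(\mu_k)\|_\infty+\|u_{k+1}-u(\mu_k)\|\le\mu_k .$$
Corollary 3.5 now yields convergence.

A given value $\mu$ is reached after at most $C\ln(2/\mu)\,\Lambda(\mu/4)^{p+2}$ steps. For order $q\ge1$ we have $\Lambda(\mu)\le\mu^{-1}+C\psi(\mu)^{-q-2}$, and $\mu=c\varepsilon^{2q}$ suffices for accuracy $\varepsilon$. Inserting (7) or Proposition 4.1 gives the three bounds. □

The exponential cost is a property of the logarithmic path itself, and no step size rule that follows this path can avoid it.

**Theorem 5.4 (Exponential Lower Bound).** Consider the planar example of Section 4. For every $\theta\in(0,1]$ there are $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and all data (10). Every polygonal curve in $N_\theta$ that starts in $N_\theta(1)$ and ends at a state $y$ with $\|y-y_*\|\le\varepsilon$ has at least $\exp(c/\varepsilon)$ edges.

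*Proof.* The solution $y_*$ is the projection of $\bar y+G\eta$ onto the nonnegative cone in the norm $\|\cdot\|_A$. Hence $\|y_*-\bar y\|\le\varepsilon$, and $s(y)\le C\varepsilon$ at the end of the curve. At its start, (12) gives $s(y)\ge c$.

Enlarge $M$ in Lemma 4.4 if necessary, so that the final value of $s$ is at most $\sigma:=M\varepsilon$. With the constants of (11), choose $R>1$ such that $cR\ge C+1$. For small $\varepsilon$, the number $R\sigma$ is below both $s_0$ and the initial value of $s$.

By continuity of $s$, the curve contains a polygonal piece that runs from $s=R\sigma$ to $s=\sigma$ and stays between these levels. By (11), the points $\xi$ at its two ends are at least $\sigma$ apart.

Let $[y,y']$ be an edge of this piece, with midpoint $y''$, and put $\rho=e^{-c/(R\sigma)}$. At $x=\xi(y'')$ we have
$$y(x)+y'(x)=2y''(x)\le2\rho^2 .$$
Both summands are positive. The last inequality in (11), applied to $y$ and to $y'$, therefore gives $|\xi(y)-\xi(y')|\le C\rho$. Hence the piece has at least $\sigma/(C\rho)$ edges. For small $\varepsilon$ this is at least $\exp(c/\varepsilon)$, with a smaller $c$. □

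**Remark 5.5.** Theorem 5.4 applies to the following logarithmic methods, started at $\mu_0=1$.

(a) Primal methods for which $y_k$ and $y_{k+1}$ both lie between $\theta y(\mu_k)$ and $y(\mu_k)/\theta$. The method of Theorem 5.3 has this property with $\theta=\frac12$. Its bound $\exp(C/\varepsilon)$ is therefore optimal up to the value of $C$.

(b) Feasible primal-dual methods whose steps remain in a neighbourhood $\theta\mu\le my\le\mu/\theta$, where $\mu$ may vary along the step.

(c) Every run of Algorithm 5.1 with $|y_{k+1}-y_k|\le(1-\theta)y_k$ for all $k$, whatever the choice of $\mu_k$. Indeed, with $t=(y_{k+1}-y_k)/y_k$, the Newton equation gives
$$(Ay_{k+1}-y_d)\,y_{k+1}=\mu_k(1-t^2).$$
Thus $y_{k+1}$ is $\theta$-central, and the segment $[y_k,y_{k+1}]$ lies in $N_\theta(\mu_k)$.

For class (a) and $\eta=0$, the lower bound extends to all $d\ge3$ on the cylinder $\Omega\times(0,1)^{d-2}$. By uniqueness, the central path does not depend on the additional variables. Averaging the iterates over these variables reduces the claim to the planar case.

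## 6 Conclusion

For the distributed control problems considered here, the maximum principle gives strict feasibility for every barrier function, and the classical logarithmic method converges in function space. The order of the barrier governs the cost. For planar elliptic problems, following the logarithmic path takes $\exp(\Theta(1/\varepsilon))$ steps in the worst case, whereas every order $q>1$ has polynomial complexity.

The proofs use that the control is unconstrained and acts wherever the state is constrained. For elliptic problems with $d\ge3$, a gap remains between $\exp(c/\varepsilon)$ and $\exp(C/\varepsilon^2)$ steps. The lower bound does not apply to methods that leave every two-sided neighbourhood $N_\theta$.
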